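# ENCORE: Agnostic Deployment-Time Learning by Rehearsing Solved Cases

Claude

*Autonomous unpublished manuscript*

**Abstract**

A large language model (LLM) agent that stores its own successes shapes its future options: what it retrieves today determines what it can retrieve tomorrow. We ask how well a learner can compete with the best agent in a finite class $\Pi$ when each agent is credited with the memory it would have built itself. We present ENCORE (ENsembling COunterfactual agents through REhearsal), which occasionally re-solves a verified query with other stored cases. Suppose each query has at most one correct solution and each prompt holds one case. For every frozen LLM and every query sequence fixed in advance, ENCORE has regret $O(n^2+\sqrt{nT\log|\Pi|})$ against agents that learn from a random $n/T$ fraction of the $T$ rounds. It needs no similarity metric, minimum success probability or realisable reward model. For large enough classes, the bound is optimal up to a factor $O(\sqrt{\log T})$, even among learners that know the LLM. With i.i.d. queries and $\log|\Pi|\le n$, matching the best agent's first $n$ rounds to a small fixed accuracy therefore takes $\Theta(n^2)$ rounds in the worst case. With only one LLM call per query, it takes $n^{\Theta(\sqrt n)}$ rounds. The regret bound extends to several cases per prompt and boundedly many correct solutions.

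## 1 Introduction

Guo et al. [1] formalised deployment-time learning, in which a frozen LLM answers a stream of queries and improves from binary feedback. Their algorithm, CASCADE, stores successful solutions as cases and learns which case to retrieve with a contextual bandit. Its analysis splits regret into a coverage gap and a retrieval regret, and bounds the two separately.

That analysis assumes that nearby cases transfer almost perfectly, that a neural model represents the reward, and that every query is solved with probability at least $p_{\min}$ whichever case is retrieved. The last assumption lets the case bank fill up even when retrieval is poor. It excludes the situation where memory matters most, in which hard queries become solvable only through a chain of easier ones. There, a retrieval mistake also loses a case, and every later case that depended on it. Guo et al. name near-zero zero-shot performance and memory management among the open limitations of their approach.

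We therefore ask the question that agnostic learning asks of classifiers. Given a very large class of agent designs and an arbitrary LLM, can one learner do nearly as well as the best design? Each design builds a different memory, so trying them in turn costs time proportional to their number.

Here, we show that one stream of interactions can simulate all of them exactly. Once a solution has been verified, the learner can test whether other cases would have produced it, using the LLM alone. We call this *rehearsal*. Consider tasks with one correct solution per query, one case per prompt and i.i.d. queries. With rehearsal, $T$ rounds suffice to match about $\sqrt T$ rounds of the best of $\exp(\sqrt T)$ agents, to a fixed accuracy. No learner can improve on this square root in the worst case. With one LLM call per query, as in CASCADE, the corresponding worst-case figure is of order $(\log T/\log\log T)^2$.

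## 2 Agnostic Deployment-Time Learning

We call any rule that retrieves from its own past successes a *case-based agent*. It may use any embedding, train any reranker on its rewards, and forget cases by any policy. CASCADE with a given configuration is one such agent.

Our benchmark credits each agent with its own counterfactual memory, so it is a form of policy regret [2]. Retrieval regret, in contrast, compares only against the cases that the learner happens to hold.

Some concession is necessary, since agents that learn from all $T$ rounds can force linear regret (Theorem 3 with $n=T$). We give the agents an *experience budget* $n$. They answer every query but learn from each round only with probability $n/T$. On i.i.d. queries, this is essentially a comparison with their ordinary success rate over the first $n$ rounds. The question is how large $n$ can be.

## 3 Results

We first describe the results for one case per prompt and at most one correct solution per query. This covers tasks whose stored solution is a label, such as a diagnosis or an intent. Section 5.3 gives the precise statements.

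### 3.1 Results with Rehearsal

**One log simulates every agent.** ENCORE occasionally tries a uniformly random case. After a success, it retains the new case only if no case earlier in the list reproduces the solution. These trials yield an exact run of every budgeted agent at once, unless the bank overflows, which has probability $O(n^2/T)$. In expectation, the shared bank holds at most $n$ cases and rehearsal takes $O(n^2)$ extra LLM calls, however many agents are simulated (Theorem 1).

**Minimax regret.** For every LLM and every query sequence fixed in advance, the regret is at most
$$n(n+1)+\sqrt{2(n+1)T\ln|\Pi|}$$
(Theorem 2). When classes of size $T^4$ or more are allowed, this is optimal up to a factor $O(\sqrt{\log T})$ whenever it is below $T$ (Theorem 3). For classes of polynomial size, no-regret learning is thus possible exactly when $n=o(\sqrt T)$. The lower bound allows the learner to know the LLM and submit any solution, so fine-tuning cannot avoid it.

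**Several cases and several solutions.** With $k$ cases per prompt and at most $\Lambda$ correct solutions per query, the factor $n+1$ becomes $(\Lambda n+k)^k$. If the LLM exposes probabilities, $\Lambda$ can be replaced by a quantity that is never larger and that measures how strongly prompts change the distribution of correct solutions.

### 3.2 Results without Rehearsal

**One call per query is superpolynomially slower.** Theorem 4 gives matching bounds for learners that follow the protocol of [1]. The table shows the worst-case number of rounds needed to match the best agent's first $n$ rounds. It assumes i.i.d. queries, $\ln|\Pi|\le n$, a small fixed accuracy and large $n$.

| Learner | Rounds needed |
|---|---|
| One LLM call per query | $n^{\Theta(\sqrt n)}$ |
| Black-box LLM with rehearsal | $\Theta(n^2)$ |
| Known LLM, arbitrary solutions | $\Theta(n^2)$ |

## 4 Discussion

Long chains of dependence between cases do not prevent agnostic learning. A verified solution is an answer key for its query, and can grade every retrieval that was not made. It also supplies a retention rule that needs no notion of similarity.

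The results have limitations. First, ENCORE keeps one weight per agent, so its running time is linear in $|\Pi|$, although its number of LLM calls does not depend on $|\Pi|$. Second, $\Lambda$ can be very large for free-form code or reasoning traces. Theorem 3 shows that the dependence on $\Lambda$ is necessary in the range $\Lambda\le n/(28k)$. Third, agents that store failed solutions or rewrite their cases are not covered. Finally, these are worst-case guarantees. They do not improve the rate stated in [1] under its assumptions, and we report no experiments.

## 5 Methods

### 5.1 Problem Formulation

Queries and solutions lie in countable sets $\mathcal Q$ and $\mathcal A$. In round $t\le T$, the learner sees $q_t$, submits one solution $a_t$, and receives an independent Bernoulli reward $r_t$ with mean $\mathcal R(q_t,a_t)$. Deterministic rewards are a special case. The queries are fixed in advance, or drawn independently of the learner.

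A *case* is a pair $(q,a)$ that received reward 1. A *prompt* is a $k$-tuple whose entries are cases or blanks, and $\emptyset$ is the all-blank prompt. The LLM is an arbitrary conditional distribution $p(a\mid q,c)$, and separate calls are independent. Write
$$\bar{\mathcal R}(q,c)=\sum_a p(a\mid q,c)\,\mathcal R(q,a).$$

A *history* is a finite list of cases and failure records $(q,\bot)$. An *agent* is a function $\pi(h,q)$ that returns a prompt built from cases in $h$. Its earlier retrievals can be recomputed from $h$, so it may train a retriever on them. Randomised agents are covered by drawing their seeds in advance. Throughout, $\Pi$ is a finite class of at least two agents.

Fix an integer $1\le n\le T$ and put $\gamma=n/T$. In the *thinned run* of $\pi$, the agent answers all $T$ queries, and each outcome is appended to its history independently with probability $\gamma$. Let $W(\pi)$ be its expected total reward, and define
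$$\mathrm{Reg}_{n,T}=\max_{\pi\in\Pi}W(\pi)-\mathbb E\sum_{t=1}^T r_t .$$

For i.i.d. queries, let $V_s(\pi)$ be the success probability in round $s$ of the *ordinary run*, where every outcome is appended. Put $\bar V_n(\pi)=\frac1n\sum_{s\le n}V_s(\pi)$ and
$$\mathrm{Reg}^{\rm iid}_{n,T}=T\max_{\pi\in\Pi}\bar V_n(\pi)-\mathbb E\sum_{t=1}^T r_t .$$

**Assumption 1.** For a known $\Lambda\ge1$, one of the following holds.

- **Sampling access.** The learner can sample from the LLM, and $\sum_a\mathcal R(q,a)\le\Lambda$ for all $q$.
- **Scoring access.** The learner can also evaluate $p(a\mid q,c)$, and $\sum_a\mathcal R(q,a)\sup_c p(a\mid q,c)\le\Lambda$ for all $q$.

With at most one correct solution per query, the first alternative holds with $\Lambda=1$ for every LLM. We write
$$N=(\Lambda n+k)^k .$$

### 5.2 ENCORE: Ensembling Counterfactual Agents through Rehearsal

Suppose that prompt $c_i$ produced a successful solution $a$ to query $q$. Rehearsal assigns a bit $b_j$ to another prompt $c_j$, using one LLM call and no environment feedback.

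- With sampling access, call the LLM on $(q,c_j)$ and set $b_j=1$ exactly when it returns $a$.
- With scoring access, draw a single $U$ uniformly from $(0,p(a\mid q,c_i))$, shared by all $j$, and set $b_j=\mathbf 1\{U\le p(a\mid q,c_j)\}$.

ENCORE keeps a case bank $\mathcal M_t$, and for each agent a *shadow history* $h^\pi$ and a loss estimate $L(\pi)$.

**Algorithm 1 (ENCORE).** Start with an empty bank, empty histories, $L\equiv0$ and $\eta=\sqrt{2\ln|\Pi|/(NT)}$. In each round $t$:

1. Observe $q_t$. List the $N_t=(|\mathcal M_t|+1)^k$ available prompts as $c_1,\dots,c_{N_t}$. Let $j(\pi)$ be the index of $\pi(h^\pi,q_t)$.
2. **Idle.** If $\gamma N_t>1$, answer with the empty prompt and end the round.
3. **Probe.** With probability $\gamma N_t$, draw $i$ uniformly and submit $a\sim p(\cdot\mid q_t,c_i)$.
   - If $r_t=0$, append $(q_t,\bot)$ to every $h^\pi$ with $j(\pi)=i$.
   - If $r_t=1$, set $b_i=1$ and compute $b_{i-1},\dots,b_1$ in that order. As soon as one equals 1, end the round with no update.
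   - If $r_t=1$ and none of these bits equals 1, compute the remaining bits. *Retain* $(q_t,a)$ in the bank, and append it to every $h^\pi$ with $b_{j(\pi)}=1$.
4. **Exploit.** If no probe was made, form the distribution $w_t(\pi)\propto e^{-\eta L(\pi)}$ and set $P_t(j)=\sum_{\pi:j(\pi)=j}w_t(\pi)$. Draw $I\sim P_t$ and submit a sample from $p(\cdot\mid q_t,c_I)$. Add
$$\ell_t(\pi)=\frac{(1-r_t)\,\mathbf 1\{j(\pi)=I\}}{P_t(I)}$$
to $L(\pi)$. The bank and the histories do not change.

Every case in a shadow history is in the bank, so $j(\pi)$ is well defined. The probes and the bank do not depend on $\Pi$. The shadow history of any other agent can therefore be computed afterwards from the log.

### 5.3 No-Regret Learning

The proofs are in Supplementary Notes B–D.

**Theorem 1 (Simultaneous simulation).** *Suppose Assumption 1 holds, and fix the query sequence. Consider a non-idle round $t$ and an agent $\pi$, and let $c=\pi(h^\pi,q_t)$. Conditionally on the entire past, $h^\pi$ is*

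- *extended by $(q_t,a)$ with probability $\gamma\,p(a\mid q_t,c)\,\mathcal R(q_t,a)$, for each $a$;*
- *extended by $(q_t,\bot)$ with probability $\gamma(1-\bar{\mathcal R}(q_t,c))$;*
- *unchanged with probability $1-\gamma$.*

*These are the transitions of the thinned run of $\pi$. Moreover, $\mathbb E|\mathcal M_t|\le\Lambda n$ and $\mathbb EN_t\le N$ for all $t$. The probability that any round is idle is at most $nN/T$, and the expected number of rehearsal calls is at most $2\Lambda nN$.*

**Theorem 2 (Upper bound).** *Under Assumption 1, ENCORE satisfies*
$$\mathrm{Reg}_{n,T}\le nN+\sqrt{2NT\ln|\Pi|}.$$
*For i.i.d. queries, also $\mathrm{Reg}^{\rm iid}_{n,T}\le\mathrm{Reg}_{n,T}+T/(2\sqrt n)$.*

The learner also inherits guarantees in the sense of [1], at a slower rate. For i.i.d. queries, let $v^\star=\mathbb E\sup_a\mathcal R(q,a)$, and let $R_T=Tv^\star-\mathbb E\sum_{t\le T}r_t$ be the regret against optimal solutions.

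**Corollary 1.** *Suppose Assumption 1 holds, the queries are i.i.d., and the ordinary run of some $\pi\in\Pi$ has $R_s(\pi)\le Cs^{1-\beta}$ for all $s$, where $0<\beta<1$. With $n=\lceil T^{1/(k+1+\beta)}\rceil$, ENCORE has*
$$R_T=O_{k,\Lambda}\Big(\big(C+\sqrt{\ln|\Pi|}\big)\,T^{1-\beta/(k+1+\beta)}\Big).$$

**Theorem 3 (Lower bound).** *Let $k,\Lambda,d,n,T$ be positive integers with $28k\Lambda\le n\le T$, and suppose $\Lambda=1$ or $d=1$. There are an LLM, a query distribution and a class with $\ln|\Pi|\le(2k+2)d\ln T$ such that the following holds. For every learner, even one that knows all three and may submit any solution, some reward function with $\sup_q\sum_a\mathcal R(q,a)\le\Lambda$ gives*
$$\min\{\mathrm{Reg}_{n,T},\ \mathrm{Reg}^{\rm iid}_{n,T}\}\ \ge\ c_k\min\big\{T,\ nN+\sqrt{NTd}\big\},$$
*where $c_k>0$ depends only on $k$.*

A *one-call learner* does not know the LLM. In each round it calls the LLM once on the current query, with a prompt built from its own successes, and submits the output. CASCADE is a one-call learner.

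**Theorem 4 (One call per query).** *Let $k=1$, let the queries be i.i.d., and consider rewards with $\sum_a\mathcal R(q,a)\le1$ for all $q$.*

*(i) Let $n\ge64$ and $D=\lfloor\sqrt n/4\rfloor$. There is a class of $D!$ agents such that, for every $T\le D!/16$, every one-call learner has $\mathrm{Reg}^{\rm iid}_{n,T}\ge T/4$ on some instance with a deterministic LLM and deterministic rewards.*

*(ii) There is an absolute constant $C$ such that, for all $n\ge2$, $\varepsilon\in(0,1/2)$, $\Pi$ and*
$$T\ge(n/\varepsilon)^{C(\sqrt n+\ln(1/\varepsilon))}\ln|\Pi|,$$
*some one-call learner has $\mathrm{Reg}^{\rm iid}_{n,T}\le\varepsilon T$ on every instance.*

## References

1. S. Guo, Y. Du, H. Chen, Y. Chang and J. Wang. CASCADE: Case-based continual adaptation for large language models during deployment. arXiv:2605.06702, 2026.
2. R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
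3. J. Xu, V. Jain, B. Wilder and A. Singh. Online decision making with generative action sets. arXiv:2509.25777, 2025.
4. J. Kim, J. Park, J. Jeong, E.-V. Vlatakis-Gkaragkounis and K. Lee. Where should learning live? Regret analysis for text, parameter, and joint adaptation. arXiv:2611.09701, 2026.
5. A. Behnam and B. Wang. Causal memory policy: making memory utility identifiable by intervening on retrieval. arXiv:2610.02070, 2026.
6. A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
7. M. Kearns, Y. Mansour and A. Ng. Approximate planning in large POMDPs via reusable trajectories. NIPS, 1999.
8. A. Krishnamurthy, G. Li and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
9. L. Li, W. Chu, J. Langford and X. Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. WSDM, 2011.
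10. R. Karp, M. Luby and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. Journal of Algorithms, 1989.
11. T. Holenstein. Parallel repetition: simplifications and the no-signaling case. STOC, 2007.
12. D. Aha, D. Kibler and M. Albert. Instance-based learning algorithms. Machine Learning, 1991.
13. P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.
14. L. Erez, A. Cohen, T. Koren, Y. Mansour and S. Moran. The real price of bandit information in multiclass classification. COLT, 2024.

# Supplementary Notes

## A Comparison with Existing Works

**Learning with growing memories.** The closest work is [1], whose protocol and notation we adopt. Xu et al. [3] obtain optimal regret in $T$ for a growing action set under a quadratic loss model. Their new actions are bought from an oracle, whereas our cases must be earned using earlier cases. Kim et al. [4] study policy regret for text and parameter adaptation, with guarantees under a bounded-influence condition. Here, a single case may change every later reward. Behnam and Wang [5] randomise retrieval to estimate the utility of individual memories. Theorem 1 reproduces whole runs, including the memories that each agent would have created.

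**Competing with stateful policies.** Bandit model selection [6] competes with learning algorithms at a cost polynomial in their number. Trajectory trees [7] depend logarithmically on the size of the class, but exponentially on the horizon. Krishnamurthy et al. [8] show that agnostic policy learning remains exponentially hard with a simulator. They also build a policy emulator for Block MDPs, given both a local simulator and an exploratory reset distribution. Our log plays a similar role, but it is exact and needs no latent-state model or environment resets.

**Borrowed techniques.** Failed probes are handled as in the replay method [9]. Accepting only the first index that produces an outcome is the Karp–Luby rule for sampling from a union [10]. The shared variable $U$ is a standard device in correlated sampling [11]. Discarding examples that the memory already handles goes back at least to instance-based learning [12]. The exploitation step is EXP4 [13]. The new step is to combine the replay and first-index rules so that all agents advance at the rate $\gamma$, while their shared bank grows at rate at most $\Lambda\gamma$. Note C adapts the default-label construction of [14], and Note D uses a combination lock with hidden states, in the spirit of [8].

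## B Simulation and Regret Analysis

### B.1 Proof of Theorem 1

Condition on the past of a non-idle round. Write $q=q_t$ and $p_j(a)=p(a\mid q,c_j)$. For each solution $a$, define a distribution $Q_a$ on $\{0,1\}^{N_t}$ as follows.

- With sampling access, the bits are independent with means $p_j(a)$.
- With scoring access, $b_j=\mathbf 1\{U\le p_j(a)\}$ for one $U$ uniform on $(0,1)$.

In both cases $Q_a(b_j=1)=p_j(a)$. The probability $Q_a(b\ne0)$ is at most 1 in the first case and equals $\max_jp_j(a)$ in the second. Assumption 1 therefore gives
$$\sum_a\mathcal R(q,a)\,Q_a(b\ne0)\le\Lambda. \tag{S1}$$

Imagine that all bits are drawn after a successful probe, including those that the algorithm never reads. If the probe used index $i$ and produced $a$, the vector $b$ has distribution $Q_a(\cdot\mid b_i=1)$. Each index is probed with probability $\gamma$, so
$$\mathbb P(\text{probe }i,\ \text{solution }a,\ r_t=1,\ \text{bits }b)=\gamma\,\mathcal R(q,a)\,Q_a(b)\,b_i. \tag{S2}$$
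For each $b\ne0$, exactly one index $i$ leads to retention, namely the position of its first 1. Hence
$$\mathbb P(\text{retain }(q,a)\text{ with bits }b)=\gamma\,\mathcal R(q,a)\,Q_a(b)\qquad(b\neq0). \tag{S3}$$

**Transitions.** Let $j=j(\pi)$. Summing (S3) over vectors with $b_j=1$ shows that $(q,a)$ is appended to $h^\pi$ with probability $\gamma\mathcal R(q,a)p_j(a)$. A failure record is appended exactly when index $j$ is probed and fails, which has probability $\gamma(1-\bar{\mathcal R}(q,c_j))$. These probabilities sum to $\gamma$.

**Bank size.** By (S1) and (S3), each round adds a case with conditional probability at most $\gamma\Lambda$. Thus $|\mathcal M_t|$ is stochastically dominated by $Z\sim\mathrm{Bin}(T,\min\{1,\gamma\Lambda\})$, whose mean is at most $\Lambda n$.

Let $Z'$ be the same binomial with one fewer trial. For nonnegative nondecreasing $f$,
$$\mathbb E[Zf(Z)]=\mathbb E[Z]\,\mathbb Ef(Z'+1)\le\Lambda n\,\mathbb Ef(Z+1).$$
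It follows that $\mathbb E(Z+s)^l\le(\Lambda n+s)\,\mathbb E(Z+s+1)^{l-1}$ for integers $s,l\ge1$. Iterating gives
$$\mathbb EN_t\le\mathbb E(Z+1)^k\le\prod_{s=1}^k(\Lambda n+s)\le N.$$
Since $N_t$ is nondecreasing, an idle round occurs only if $\gamma N_T>1$. By Markov's inequality, this has probability at most $\gamma N=nN/T$.

**Rehearsal calls.** Let $b$ have its ones at $j_1<\dots<j_r$. A probe at $j_1$ makes $N_t-1$ calls, and a probe at $j_l$ with $l>1$ makes $j_l-j_{l-1}$ calls. (With scoring access, $p_i(a)$ is returned by the generating call.) These numbers sum to less than $2N_t$. By (S1) and (S2), the round makes at most $2\gamma\Lambda N_t$ rehearsal calls in expectation. Summing over rounds gives $2\Lambda nN$. ∎

### B.2 Proofs of Theorem 2 and Corollary 1

Condition on the query sequence. For the analysis only, continue each shadow history through idle rounds by fresh draws from the transitions in Theorem 1. Each shadow history then has the law of the thinned run. With $c_t^\pi=\pi(h_t^\pi,q_t)$, this gives
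$$W(\pi)=\mathbb E\sum_{t=1}^T\bar{\mathcal R}(q_t,c_t^\pi). \tag{S4}$$

Let $\mathcal E$ be the set of exploitation rounds. We recall the EXP4 argument. Since $\ell_t\ge0$, the inequalities $e^{-x}\le1-x+x^2/2$ and $\ln(1+x)\le x$ give
$$\ln\langle w_t,e^{-\eta\ell_t}\rangle\le-\eta\langle w_t,\ell_t\rangle+\tfrac{\eta^2}{2}\langle w_t,\ell_t^2\rangle.$$
The left side telescopes over $\mathcal E$ to at least $-\ln|\Pi|-\eta\sum_{t\in\mathcal E}\ell_t(\pi)$, for every $\pi$. Therefore
$$\sum_{t\in\mathcal E}\big(\langle w_t,\ell_t\rangle-\ell_t(\pi)\big)\le\frac{\ln|\Pi|}{\eta}+\frac\eta2\sum_{t\in\mathcal E}\langle w_t,\ell_t^2\rangle.$$

We have $\langle w_t,\ell_t\rangle=1-r_t$. Given the past and the event $t\in\mathcal E$, the mean of $\ell_t(\pi)$ is $1-\bar{\mathcal R}(q_t,c_t^\pi)$. Also $\langle w_t,\ell_t^2\rangle\le1/P_t(I)$, whose conditional mean is at most $N_t$. Hence
$$\mathbb E\sum_{t\in\mathcal E}\big(\bar{\mathcal R}(q_t,c_t^\pi)-r_t\big)\le\frac{\ln|\Pi|}\eta+\frac{\eta NT}2=\sqrt{2NT\ln|\Pi|}. \tag{S5}$$

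A round lies outside $\mathcal E$ with conditional probability $\min\{1,\gamma N_t\}$. Such rounds contribute at most $\gamma\sum_t\mathbb EN_t\le nN$ to the regret. Together with (S4) and (S5), this proves the first bound.

Now let the queries be i.i.d. In the thinned run, the decision to append a round is independent of its reward. Given these decisions, the appended rounds form an ordinary run of length $S\sim\mathrm{Bin}(T,\gamma)$. Thus
$$\gamma W(\pi)=\mathbb E\sum_{s=1}^{S}V_s(\pi)\ge n\bar V_n(\pi)-\mathbb E(n-S)_+. \tag{S6}$$
Since $\mathbb ES=n$, we have $\mathbb E(n-S)_+=\frac12\mathbb E|S-n|\le\sqrt n/2$. This proves the second bound.

For Corollary 1, the equality in (S6) and Jensen's inequality give
$$Tv^\star-W(\pi)=\gamma^{-1}\mathbb E R_S(\pi)\le CTn^{-\beta}.$$
So $R_T\le CTn^{-\beta}+nN+\sqrt{2NT\ln|\Pi|}$. For the stated $n$, each of $Tn^{-\beta}$, $nN$ and $\sqrt{NT}$ is $O_{k,\Lambda}(T^{(k+1)/(k+1+\beta)})$. ∎

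## C Lower Bound for Arbitrary Learners

This note proves Theorem 3. Put $m=\lfloor n/(28k)\rfloor\ge\Lambda$ and $N_0=(\Lambda m)^k$. Then $n\le56km$ and $N\le(112k)^kN_0$.

### C.1 Construction

The LLM is deterministic. Its outputs are arbitrary where they are not specified.

**Auxiliary queries.** Queries $u_1,\dots,u_\Lambda$ have probability $1/(4\Lambda)$ each, and $v_1,\dots,v_m$ have probability $1/(4m)$ each. Their correct solutions are $1,\dots,\Lambda$. With the empty prompt, the LLM answers 1. On $v_i$, given the single case $(u_l,1)$, it answers $l$. Let $\mathcal P$ be the set of $k$-tuples of cases of the form $(v_i,l)$, so that $|\mathcal P|=N_0$.

**Test queries.** The remaining probability $1/2$ goes to test queries. On these, the empty prompt yields solution 0, which has mean reward $1/3$. At most one other solution is *planted* and has mean reward $2/3$. All other solutions have reward 0.

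Test queries are grouped into blocks. A block is either *null*, with nothing planted, or has a parameter $\theta\in\Theta$. We use two designs.

- **Design A.** There is one block. It has queries $w_1,\dots,w_m$ of probability $1/(4m)$ each, and a query $w_\star$ of probability $1/4$. On $w_i$ with prompt $P\in\mathcal P$, the LLM outputs $P$. On $w_\star$ with the case $(w_i,P)$, it outputs $(i,P)$. The parameter $\theta=(i,P)\in[m]\times\mathcal P$ plants $P$ at $w_i$ and $(i,P)$ at $w_\star$.
- **Design B.** There are $d$ blocks. Each has its own queries $w_1,\dots,w_H$ of probability $1/(2dH)$ each, where $H=\lceil\sqrt{T/(dN_0)}\rceil$. With prompt $P\in\mathcal P$, the LLM outputs $P$. The parameter $\theta=(i,P)\in[H]\times\mathcal P$ plants $P$ at $w_i$.

Within a block, each query–solution pair is planted by at most one $\theta$. Let $\omega$ be the total probability of the queries at which a parameter plants a solution. Then $\omega\ge1/4$ in Design A and $\omega=1/(2dH)$ in Design B.

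**Agents.** The class has one agent for each configuration of the blocks, so $|\Pi|\le(1+|\Theta|)^d\le T^{(2k+2)d}$. An agent uses the empty prompt, with two exceptions:

- On $v_i$, it retrieves $(u_l,1)$ if it holds that case and lacks a case $(v_i,l)$ that appears in one of its tuples $P$.
- On a query with a planted solution, it uses the prompt that produces this solution, once it holds the necessary cases.

### C.2 Regret Analysis

Measure *gain* as expected reward minus the expected reward of always using the empty prompt. On auxiliary queries, the agents gain zero and no learner gains more.

**Gain of the matching agent.** Fix a non-null block with parameter $(i,P)$. The agent needs at most $k$ cases $(u_l,1)$ and then at most $k$ cases from $P$. In an ordinary run, each takes at most $4m$ rounds in expectation. Other blocks cause no delay: either there is only one block, or $\Lambda=1$ and every appearance of $v_j$ yields the same case.

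In Design A, obtaining $(w_i,P)$ takes a further $6m$ rounds in expectation. The total expected wait is at most $14km\le n/2$. In the thinned run it is multiplied by $1/\gamma$, so it is at most $T/2$.

The agent gains $\omega/3$ per round on this block after the wait, and never has negative gain. Both benchmarks, $W(\pi)$ and $T\bar V_n(\pi)$, therefore gain at least $T\omega/6$ for each non-null block.

**Gain of the learner.** Independently for each block, choose a uniform parameter with probability
$$\varphi=\min\Big\{\frac12,\ \frac{|\Theta|}{2(1+T\omega)}\Big\},$$
and otherwise make the block null. Fix one block and condition on the others. Let $z$ be the expected number of nonzero solutions submitted on this block when it is null. In that case, the learner's gain on the block is $-z/3$.

The run under $\theta$ can be coupled to agree with the null run until a pair planted by $\theta$ is first submitted. Averaged over $\theta$, this happens with probability at most $z/|\Theta|$. Later queries are independent of the past, so the gain on the block from that round onwards is at most $(1+T\omega)/3$. The gain before that round is nonpositive.

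The block's contribution to the average regret, under either benchmark, is thus at least
$$(1-\varphi)\frac z3-\varphi\frac{(1+T\omega)z}{3|\Theta|}+\varphi\frac{T\omega}6\ \ge\ \varphi\frac{T\omega}{6}\ \ge\ \frac{\min\{T\omega,|\Theta|\}}{24}.$$

Design A gives at least $\frac1{24}\min\{T/4,\,mN_0\}$. Summing over its blocks, Design B gives at least
$$\frac1{24}\min\Big\{\frac T{2H},\ dHN_0\Big\}\ge\frac1{96}\min\big\{T,\sqrt{TdN_0}\big\}.$$
Choose the design with the larger bound. We used the same lower estimate for both benchmarks, so a single configuration attains the bound for both regrets. The inequalities $n\le56km$ and $N\le(112k)^kN_0$ finish the proof. ∎

**Remark.** Random rewards are not essential. Give each test query a uniform serial number that the LLM and the agents ignore. For each numbered query, draw in advance a correct solution that is 0 with probability $1/3$, and is otherwise the planted solution or absent. The two processes agree unless a serial number repeats, which can be made arbitrarily unlikely.

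## D Learning with One Call per Query

The *lineage* of a case is the sequence of cases that led to it: the first was produced with the empty prompt, and each later one by retrieving its predecessor.

### D.1 Proof of Theorem 4(i)

A query $\star$ has probability $1/2$. The remaining probability is uniform on pairs $(x,u)\in[D]\times[J]$, where $x$ is a symbol and $u$ is a serial number. Each query has one fixed correct solution, and the LLM returns either that solution or a fixed wrong one.

Draw a uniform permutation $\sigma$ of $[D]$, and colour each pair red or blue independently and uniformly. Both are hidden from the learner. The empty prompt has *depth* 0. A case whose query is red with symbol $\sigma_j$ has depth $j$. Other cases have no depth. A prompt of depth $j<D$ *expects* the symbol $\sigma_{j+1}$, and other prompts expect nothing.

The LLM solves $(x,u)$ in exactly two situations:

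- the query is red and the prompt expects $x$;
- the query is blue and the prompt does not expect $x$.

It solves $\star$ exactly when the prompt has depth $D$.

First analyse the process in which every arriving pair has a fresh colour. Success on a pair is then a fair coin, independent of $\sigma$ and the past, whatever the prompt. A solved pair is red exactly when its symbol was expected. By induction, a case has depth $j$ exactly when its lineage spells $\sigma_1\cdots\sigma_j$.

Compare the learner's run with a run in which $\star$ always fails. The observations in the second run are independent of $\sigma$, and it tries at most $T$ lineages on $\star$. The two runs agree until one of these lineages spells $\sigma$, which has probability at most $T/D!\le1/16$. The learner's success rate is therefore at most $1/4+1/16=5/16$.

Let $\pi_\sigma$ retrieve a case whose lineage spells the longest available prefix of $\sigma$, or the empty prompt if there is none. It advances one depth with probability $1/(4D)$ per round. It thus reaches depth $D$ after $4D^2\le n/4$ rounds in expectation, and solves $\star$ from then on. Its average success rate over $n$ rounds is at least $\frac14+\frac12\cdot\frac34=\frac58$.

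The gap is at least $5/16$. Repeated pairs change it by at most $(T^2+n^2)/J$, which is below $1/16$ for large $J$. Some fixed $\sigma$ and colouring therefore give a gap of at least $1/4$ against the class $\{\pi_\sigma\}$. ∎

### D.2 Proof of Theorem 4(ii)

Let $\mu$ be the query distribution. For $y=(q,a)$, define
$$\nu(y)=\mu(q)\mathcal R(q,a),\qquad K(y,x)=p(a\mid q,x),$$
where $x$ is a case or $\emptyset$. The total mass of $\nu$ is at most 1.

A *trial* draws a length $l\ge1$ with probability $2^{-l}$. It uses the empty prompt in its first round, and in each later round retrieves the case just produced. It stops at the first failure. If all $l$ rounds succeed, it outputs the last case. A trial takes at most two rounds in expectation.

A trial outputs $y$ with probability $g(y)\nu(y)$, where
$$g=\sum_{l\ge1}2^{-l}g_l,\qquad g_1=K(\cdot,\emptyset),\qquad g_{l+1}(y)=\sum_xK(y,x)g_l(x)\nu(x).$$
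In particular, $0\le g\le1$ and
$$2g(y)=K(y,\emptyset)+\sum_xK(y,x)g(x)\nu(x). \tag{S7}$$

The next lemma shows that no agent quickly reaches cases where $g$ is very small.

**Lemma 1.** *Let $\delta\in(0,1)$, $B=2n^2/\delta$, $D=\lceil e\sqrt n+\ln(1/\delta)\rceil$ and $G=\{y:g(y)\ge B^{-D}\}$. For every agent, with probability at least $1-2\delta$, all cases produced in the first $n$ rounds of its ordinary run lie in $G$.*

*Proof.* Given the past, a round produces $y$ with probability at most $\nu(y)$. It produces $y$ from a specified earlier case $x$ with probability at most $K(y,x)\nu(y)$.

Put $g(\emptyset)=1$, and call a step from $x$ to $y$ *steep* if $g(x)>Bg(y)$. For $s<t$, the probability that round $t$ makes a steep step from the case produced in round $s$ is at most
$$\sum_y\nu(y)\sum_x\nu(x)K(y,x)\mathbf 1\{g(x)>Bg(y)\}\le\frac2B.$$
Indeed, (S7) bounds the inner sum by $2/B$ when $g(y)>0$, and forces it to vanish when $g(y)=0$. A steep step from $\emptyset$ in round $t$ also has probability at most $2/B$, because $K(y,\emptyset)\le2g(y)$. There are at most $n^2$ such events, so a steep step occurs with probability at most $\delta$.

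Consider the disjoint layers $G_j=\{y:B^{-j}\le g(y)<B^{1-j}\}$ for $j=1,\dots,D$. On a lineage without steep steps, the first case with $g<B^{1-j}$ lies in $G_j$. To leave $G$ without a steep step, the agent must therefore produce cases in $G_1,\dots,G_D$ at increasing times. By a union bound and the inequality of arithmetic and geometric means, this has probability at most
$$\binom nD\prod_{j=1}^D\nu(G_j)\le\Big(\frac{en}{D}\Big)^DD^{-D}\le e^{-D}\le\delta.\qquad∎$$

**The learner.** Set $\delta=\varepsilon/8$, take $B$ and $D$ from Lemma 1, and put $m=\lceil nB^D/\delta\rceil$. Run $m$ trials and store their outputs. Then record $m$ further queries, answering them with the empty prompt. This phase takes at most $3m$ rounds in expectation.

In the remaining rounds, run EXP4 over the experts $q\mapsto\pi(h,q)$. Here $\pi\in\Pi$, and $h$ is any history of length less than $n$ made of stored cases and failure records for recorded queries. There are at most $|\Pi|(2m+1)^n$ experts and $m+1$ prompts.

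**Some expert is good.** Fix $\pi$ and $s\le n$. We construct the first $s-1$ entries of an ordinary run of $\pi$ from the collected data.

Given the current history, the next entry is the case $y$ with probability $f(y)\nu(y)$, and the record $(q,\bot)$ with probability $f'(q)\mu(q)$, for some functions $0\le f,f'\le1$. Put $\alpha=\sum_{y\in G}f(y)\nu(y)$ and $\alpha'=\sum_qf'(q)\mu(q)$.

- With probability $\alpha$, scan unused trials until one is accepted. An output $y\in G$ is accepted with probability $f(y)B^{-D}/g(y)\le1$, and all other trials are rejected.
- With probability $\alpha'$, scan unused recorded queries until one is accepted, accepting $q$ with probability $f'(q)$.
- With the remaining probability, stop.

With unlimited data, this reproduces the run of $\pi$ exactly until that run produces a case outside $G$. A scanned trial is accepted with probability $\alpha B^{-D}$, and a scanned query with probability $\alpha'$. Each entry therefore uses at most $B^D$ trials and one query in expectation.

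By Markov's inequality, the $m$ trials and $m$ queries suffice except with probability $2\delta$. With Lemma 1, the construction succeeds with probability at least $1-4\delta$. The success probability of the best expert therefore has expectation at least $V_s(\pi)-4\delta$. This holds for all $s\le n$ and all $\pi$, so that expectation is at least $\max_\pi\bar V_n(\pi)-4\delta$.

Conditionally on the first phase, the later queries are i.i.d. The argument for (S5) applies to these experts with $m+1$ in place of $N$, and gives
$$\frac{\mathrm{Reg}^{\rm iid}_{n,T}}T\le4\delta+\frac{3m}T+\sqrt{\frac{2(m+1)\big(\ln|\Pi|+n\ln(2m+1)\big)}T}.$$
Since $m=(n/\varepsilon)^{O(\sqrt n+\ln(1/\varepsilon))}$, the right side is at most $\varepsilon$ for the stated $T$ once $C$ is large enough. ∎
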